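# Iterate or Memorize: Tight Limits for Learning-Based Linearized ADMM

Claude

*Autonomous unpublished manuscript*

## Abstract

Learned solvers such as Differentiable Linearized ADMM (D-LADMM) are trained for one objective and then applied to many right-hand sides. Classical lower bounds do not cover them, because their weights are chosen after the objective. We determine the best worst-case error of networks with $K$ layers of proximal operators and $P$ unrestricted real parameters, on inputs from an $r$-dimensional ball. When the ambient dimension is large and $r$ is at least logarithmic in it, this error is $\Theta(\min\{1/K,\,P^{-2/r}\})$. Linearized ADMM (LADMM) attains the first term without learning, and a table of stored solutions attains the second without iterating. No combination improves on the better of the two by more than a constant factor. For strongly convex problems with condition number $\kappa$, the error is $P^{-2/r}e^{-\Theta(K/\sqrt\kappa)}$. In particular, there is a linear program on which no choice of weights gives D-LADMM more than a constant-factor advantage over LADMM, even on its training set.

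## 1 Introduction

Many convex problems in learning and imaging are solved repeatedly, with the same objective and new data. It is then natural to unroll a solver into a network and train it (Gregor & LeCun, 2010). Xie et al. (2019) brought this idea to linearly constrained problems. Their D-LADMM replaces the matrices, step sizes and penalties of LADMM (Lin et al., 2011) by learned weights. They asked whether learning benefits optimization, and in what sense.

In the form that they analyze, the problem is

$$\min_{z\in\mathbb R^d,\ e\in\mathbb R^m} f(z)+g(e)\quad\text{s.t.}\quad x=Az+e, \tag{1}$$

with $f$ and $g$ convex. The triple $(f,g,A)$ is known during training, and only $x$ varies.

Xie et al. obtain convergent weights by letting them tend to those of LADMM. Their theoretical evidence for a speedup (their Lemma 4.4) is a correction chosen with knowledge of the solution, so it differs from input to input. Two questions remain.

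1. Does every convex objective admit one set of weights that beats the rate of LADMM on all inputs?
2. If much larger networks are allowed, how do learned parameters trade against iterations?

We answer the first question negatively and settle the second up to absolute constants, in high dimension. Our contributions are as follows.

- **Convex problems.** The optimal error is $\Theta(\min\{1/K,P^{-2/r}\})$. To reach accuracy $\varepsilon$, a network needs either about as many layers as LADMM or about enough parameters to need no layers at all.
- **Linear rates.** For strongly convex problems, the optimal error is $P^{-2/r}e^{-\Theta(K/\sqrt\kappa)}$. Learning supplies a warm start and cannot change the order of the decay rate.
- **Unrestricted training.** The lower bounds hold for all real weights at once. They allow learned activations, momentum and full-matrix metrics, and they apply to any sufficiently large, separated data set.

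Section 2 reviews earlier work, Section 3 defines the networks, and Section 4 states the results. All proofs are in the appendix.

## 2 Related Work

Provable gains from unrolling have relied on special structure. Chen et al. (2018) and Liu et al. (2019) prove linear rates for learned ISTA with sparse signals and incoherent dictionaries. The latter also give a lower bound for a restricted set of weights. Ablin et al. (2019) show that learned ISTA weights that converge on all inputs must approach those of ISTA, up to step sizes. These results concern one objective and one architecture.

Oracle lower bounds go back to Nemirovski & Yudin (1983). They cover proximal oracles (Woodworth & Srebro, 2016) and linear constraints (Ouyang & Xu, 2021). Chen et al. (2026) find the exact minimax KKT residual among linear-span methods built on LADMM. In all of these works, the method is either fixed before the objective or confined to a span. A trained network is neither.

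The closest work on the tradeoff is *The Power of Memory* (2026). It bounds the memory needed when a predictor is followed by a fixed budget of online steps. Here the whole online algorithm is learned, and its parameters may encode anything about the objective.

Our proofs borrow several ideas.

- Chains split between two proximal oracles, with slack in each link, come from Woodworth & Srebro (2016). A wall that hides distant queries appears in Bubeck et al. (2019).
- Selecting inputs whose runs do not interfere is modeled on arguments against precomputed advice in cryptography (Yao, 1990; Gennaro & Trevisan, 2000).
- Real parameters are counted as in Goldberg & Jerrum (1995) and Bartlett et al. (1998).
- The upper bounds adapt Chambolle & Pock (2011), Dudley (1974), and Bronshtein & Ivanov (1975).

The main new step is Lemma 4.4, which hides chains from a network whose real weights were chosen with full knowledge of them.

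## 3 Learned Proximal Networks

### 3.1 Warm-Up: Why Classical Bounds Fail

A classical hard instance hides a chain of directions in the objective, and each oracle call uncovers one more. A learned solver defeats it by storing the solution. We therefore hide a different chain for each of many inputs.

Three difficulties arise. First, a real parameter can hold arbitrarily many bits. Second, a proximal call depends on the whole objective, so the runs on different inputs are not independent. Third, convexity limits how quickly the problem can change with $x$. Our construction separates inputs at distance $\rho$ by only about $\rho^2$ in objective value, which is the source of the exponent $2/r$.

### 3.2 The Network Class

For $H\succ0$, write

$$\operatorname{prox}^H_\varphi(c)=\arg\min_w\ \varphi(w)+\tfrac12(w-c)^\top H(w-c).$$

With $\circ$ the entrywise product, the D-LADMM block analyzed by Xie et al. is

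$$\begin{aligned}
z_{n+1}&=\operatorname{prox}_f^{\operatorname{diag}\theta_n}\big(z_n-\theta_n^{-1}\circ W_n^\top(\lambda_n+\beta_n\circ(Az_n+e_n-x))\big),\\
e_{n+1}&=\operatorname{prox}_g^{\operatorname{diag}\beta_n}\big(x-Az_{n+1}-\beta_n^{-1}\circ\lambda_n\big),\\
\lambda_{n+1}&=\lambda_n+\beta_n\circ(Az_{n+1}+e_{n+1}-x).
\end{aligned}\tag{2}$$

LADMM is the case $W_n=A$ with constant scalars $\theta$ and $\beta$. We allow much more.

**Definition 1.** A *$(K,P,\Lambda)$-network* is a finite acyclic circuit of depth at most $\Lambda$ with output in $\mathbb R^d$.

- Its inputs are the entries of $x$ and $A$, a parameter vector $\Theta\in\mathbb R^P$, and fixed real constants.
- It has any number of *ordinary gates*. These are $\operatorname{sgn}$ and the binary operations $+,-,\times,\div$, with $a/0=0$.
- It has $2K$ numbered *proximal gates*, none depending on a later one. Gate $n$ receives a vector $c$ and a symmetric matrix $H$, which is replaced by $I$ if it is not positive definite. It returns $\operatorname{prox}^H_f(c)$ for odd $n$ and $\operatorname{prox}^H_g(c)$ for even $n$.

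We denote the output by $z_\Theta(x)$.

A stack of $K$ blocks (2) has $P=O(K(m+d)^2)$ and $\Lambda=O(K\log(m+d))$. A ReLU module with $L$ layers of width $w$ adds $O(L\log w)$ to the depth. The definition therefore also covers the general D-LADMM block with a second learned matrix and such modules as activations.

## 4 Convergence Analysis

### 4.1 Settings

**Table 1.** Notation.

| Symbol | Meaning |
|---|---|
| $F_x(z)$ | $f(z)+g(x-Az)$ |
| $V(x)$ | $\min_z F_x(z)$ |
| $\operatorname{gap}_x(z)$ | $F_x(z)-V(x)$ |
| $\mathcal X$ | unit ball of $\mathbb R^r$, embedded in the first $r$ coordinates of $\mathbb R^m$ |
| $C,\ c$ | sufficiently large and sufficiently small absolute constants |

We consider two classes of problems. In both, $\|A\|\le1$ and $f,g$ are closed, proper and convex.

- In $\mathcal C_{\rm Lip}$, the domain of $f$ lies in the unit ball and $g$ is 1-Lipschitz.
- In $\mathcal C_\kappa$, where $\kappa\ge16$, the function $f$ is $\sigma$-strongly convex with $\sigma=1/\kappa$, and $\nabla g$ is 1-Lipschitz. This is a standard setting for linear convergence.

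In $\mathcal C_{\rm Lip}$, every pair $(z,e)$ satisfies $f(z)+g(e)-V(x)+\|Az+e-x\|\ge\operatorname{gap}_x(z)$. A large gap thus forces either a poor objective value or a violated constraint.

The best error that learning can guarantee on a class $\mathcal C$ is

$$\mathcal E(\mathcal C)=\inf_{(K,P,\Lambda)\text{-networks}}\ \ \sup_{(f,g,A)\in\mathcal C}\ \ \inf_{\Theta\in\mathbb R^P}\ \ \sup_{x\in\mathcal X}\ \operatorname{gap}_x(z_\Theta(x)).$$

The weights are chosen after the objective, with no limit on training data or training time.

**Assumption 1.** $K,P,\Lambda$ are positive integers, $r+d\le m$, $P\ge2m$, and $\Lambda\ge Cm^2$.

This assumption is in force throughout. A network with fewer parameters or smaller depth can be padded to satisfy it.

### 4.2 Basic Properties

The first two lemmas describe iterating and memorizing. Let $\mathcal L(z,\lambda)=f(z)+\langle\lambda,Az-x\rangle-g^*(-\lambda)$, so that $\sup_\lambda\mathcal L(z,\lambda)=F_x(z)$.

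**Lemma 4.1.** Let $\|A\|\le1$. Run $T$ steps of LADMM with $\theta=\beta$ and $e_0=x-Az_0$, and let $(\bar z,\bar\lambda)$ be the average of iterates $1,\dots,T$. For all $z\in\operatorname{dom}f$ and $-\lambda\in\operatorname{dom}g^*$,

$$\mathcal L(\bar z,\lambda)-\mathcal L(z,\bar\lambda)\le\frac{\beta\|z-z_0\|^2+\beta^{-1}\|\lambda-\lambda_0\|^2}{2T}.$$

**Lemma 4.2.** Take a problem in $\mathcal C_{\rm Lip}$, and suppose that $N$ balls of radius $\rho$ in $\mathbb R^r$ cover $2\mathcal X$. There are $\xi_1,\dots,\xi_N\in\mathcal X$, with solutions $z^1,\dots,z^N$, such that the following holds. For probability vectors $\pi$, put

$$G_x(\pi)=\sum_j\pi_jV(\xi_j)+\Big\|x-\sum_j\pi_j\xi_j\Big\|.$$

Then, for every $x\in\mathcal X$,

$$F_x\Big(\sum_j\pi_jz^j\Big)\le G_x(\pi)\qquad\text{and}\qquad\min_\pi G_x(\pi)\le V(x)+\rho^2/4.$$

The next lemma limits what real parameters can express.

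**Lemma 4.3.** Consider $M$ single-output circuits of depth at most $L$ that use only ordinary gates, constants and a common $\Theta\in\mathbb R^P$. As $\Theta$ varies, the vector of their output signs takes at most $2^{O(PL(L+\log M))}$ values.

We now describe the hard objectives. From here on, set

$$s=P\Lambda^6.$$

For the lower bounds, fix $A$ so that $x-Az=(x,z,0)\in\mathbb R^r\times\mathbb R^d\times\mathbb R^{m-r-d}$. We write the argument of $g$ as $(u,y)$; it ignores the remaining coordinates. Given integers $k\ge2K+2$ and $D$ with $kD\le d$, divide the first $kD$ coordinates of $\mathbb R^d$ into blocks of length $D$, numbered $0,\dots,k-1$. For a point $w=z$ or $w=(u,y)$, let $w_t$ denote block $t$ of $z$ or $y$.

A *chain* is a sequence $v_i=(v_{i,0},\dots,v_{i,k-1})$ of vectors in $\{\pm D^{-1/2}\}^D$. Given $\delta\in(0,1)$, call $w$ *$(i,n)$-quiet* if

$$|\langle v_{i,t},w_t\rangle|\le\delta\|w_t\|\qquad\text{for all }t>n.$$

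We specify a polyhedral function by a list of *pieces*, each an affine function or a linear inequality. Its value is the maximum of the affine pieces where all the inequalities hold, and $+\infty$ elsewhere. Deleting pieces can only lower the function.

**Definition 2.** A *chained pair* consists of two lists $f_0,g_0$, each with at most $2^{3m}$ pieces, whose coefficients depend on chains $v_1,\dots,v_s$. Put $\varphi_n=f_0$ for odd $n$ and $\varphi_n=g_0$ for even $n$. We require the following.

- **(C1)** Each piece is either *public*, meaning independent of the chains, or has a fixed *owner* $i$ and *level* $t$ and depends only on $v_{i,0},\dots,v_{i,t}$. Each list has a public affine piece, and the origin satisfies all inequalities.
- **(C2)** For $1\le n\le2K$, deleting from $\varphi_n$ the pieces with owner $i$ and level above $n$ does not change its value at any $(i,n)$-quiet point.

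**Lemma 4.4 (Hiding lemma).** Suppose that $\delta^2D\ge8\ln s$. Fix a chained pair, inputs $x_1,\dots,x_s$, and a $(K,P,2\Lambda)$-network whose proximal gates use $f_0$ and $g_0$. There are chains such that:

1. $|\langle v_{i,t},v_{j,t}\rangle|\le\delta$ for all $t$ and all $i\ne j$;
2. for every $\Theta\in\mathbb R^P$, the output $z_\Theta(x_i)$ is $(i,2K)$-quiet for all but at most $s/\Lambda$ indices $i$.

### 4.3 Main Results

**Theorem 1 (Lower bounds for all weights).** Fix a $(K,P,\Lambda)$-network and any $x_1,\dots,x_s\in\mathcal X$ with pairwise distances at least $\rho>0$.

**(a)** If $d\ge CK^4\log(P\Lambda)$, there is a polyhedral problem in $\mathcal C_{\rm Lip}$ such that, for every $\Theta$,

$$\operatorname{gap}_{x_i}(z_\Theta(x_i))\ge\tfrac1{64}\min\{1/K,\ \rho^2\}$$

for all but at most $s/\Lambda$ indices $i$.

**(b)** If $d\ge C\kappa(K+\sqrt\kappa)\log(P\Lambda)$, the same statement holds for a problem in $\mathcal C_\kappa$, with right-hand side $c\rho^2e^{-16K/\sqrt\kappa}$.

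Both bounds are tight. Here and below, $\asymp$ and $\lesssim$ hide only absolute constants.

**Theorem 2 (Iterate or memorize).** If $r\ge\log_2\Lambda$ and $d\ge CK^4\log(P\Lambda)$, then

$$\mathcal E(\mathcal C_{\rm Lip})\asymp\min\Big\{\frac1K,\ P^{-2/r}\Big\}.$$

**Theorem 3 (Optimal linear rate).** If $r\ge\log_2\Lambda$ and $d\ge C\kappa(K+\sqrt\kappa)\log(P\Lambda)$, then

$$P^{-2/r}e^{-16K/\sqrt\kappa}\ \lesssim\ \mathcal E(\mathcal C_\kappa)\ \lesssim\ P^{-2/r}e^{-K/(10\sqrt\kappa)}.$$

The upper bound is attained by restarted LADMM, started from the solution of the nearest stored input.

For D-LADMM itself, data of constant dimension already suffice. In the next statement, the initial point may be a learned affine function of $x$, and the output may be a learned linear combination of the iterates.

**Corollary 1 (D-LADMM).** For every $K\ge2$, there are a polyhedral problem in $\mathcal C_{\rm Lip}$ with $m=O(K^4\log K)$ and a set of $K^{O(1)}$ inputs in a subspace of dimension $O(1)$ with the following property. Averaged LADMM has gap at most $1/K$ on every input after $K$ steps. Every $K$-layer D-LADMM (2), whatever its weights, has gap at least $1/(64K)$ on at least 99% of the inputs.

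### 4.4 Discussions

One might expect a learned warm start and $K$ iterations to multiply their gains. Theorem 3 shows that they do under strong convexity. Theorem 2 shows that in general they do not. Moreover, the $x_i$ in Theorem 1 may be the training set, so the obstacle is not generalization.

The proof of Lemma 4.4 gives two extensions. The part that depends on the network fails with probability at most $4^{-P\Lambda^4}$, so one objective defeats any prescribed list of $2^P$ architectures. Also, the form of the ordinary gates matters only for counting. Theorem 1 therefore holds with arbitrary deterministic computation between proximal calls if the trained state fits in $P\Lambda^4$ bits.

The results have limits. They are worst-case over objectives, and the hard objectives contain more random data than the network has parameters. Some such feature is unavoidable in this model, since a network that stores all pieces of $f$ and $g$ can solve the problem by enumeration. We therefore make no claim about the $\ell_1$ objective in the experiments of Xie et al. The theorems show that a proof of a speedup there must use more than convexity or conditioning. We have not optimized the power $K^4$. For $r<\log_2\Lambda$, our upper and lower bounds differ by a factor $\Lambda^{O(1/r)}$.

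## 5 Conclusion

We have determined the worst-case value of learning for problem (1) in high dimension. On general convex problems, trained weights do not improve the order of LADMM's error until there are enough of them to tabulate the solutions. On strongly convex problems, they are worth a warm start, up to the constant in the exponent. Whether iteration and memory reinforce each other on very low-dimensional data remains open.

## A Proofs for Section 4

### A.1 Proof of Lemma 4.1

This is the argument of Chambolle & Pock (2011). Put $\Delta_n=\beta(Az_n+e_n-x)$, so that $\Delta_0=0$ and $\Delta_{n+1}=\lambda_{n+1}-\lambda_n$. The proximal steps give

$$\beta(z_n-z_{n+1})-A^\top(\lambda_n+\Delta_n)\in\partial f(z_{n+1}),\qquad e_{n+1}\in\partial g^*(-\lambda_{n+1}).$$

By the subgradient inequalities, $\mathcal L(z_{n+1},\lambda)-\mathcal L(z,\lambda_{n+1})$ is at most

$$\beta\langle z_n-z_{n+1},z_{n+1}-z\rangle+\langle\Delta_{n+1}-\Delta_n,A(z_{n+1}-z)\rangle+\beta^{-1}\langle\Delta_{n+1},\lambda-\lambda_{n+1}\rangle.$$

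This expression equals $R_n-R_{n+1}-S_n$, where

$$\begin{aligned}
R_n&=\tfrac\beta2\|z_n-z\|^2+\tfrac1{2\beta}\big(\|\lambda_n-\lambda\|^2+\|\Delta_n\|^2\big)-\langle\Delta_n,A(z_n-z)\rangle,\\
S_n&=\tfrac\beta2\|z_{n+1}-z_n\|^2+\tfrac1{2\beta}\|\Delta_n\|^2+\langle\Delta_n,A(z_{n+1}-z_n)\rangle.
\end{aligned}$$

Both are nonnegative because $\|A\|\le1$. Sum over $n<T$ and apply Jensen's inequality. ∎

### A.2 Proof of Lemma 4.2

The function $F_x(z)$ is jointly convex in $(x,z)$ and 1-Lipschitz in $x$. This gives the first inequality, and shows that $V$ is convex and 1-Lipschitz.

On $\mathbb R^r$, let $U$ equal $V$ on $\mathcal X$ and $+\infty$ elsewhere. Let $u_j$ be the centers of the cover. Put $\xi_j=\operatorname{prox}^I_U(u_j)$ and $p_j=u_j-\xi_j\in\partial U(\xi_j)$.

Fix $p\in\mathbb R^r$ with $\|p\|\le1$. Let $x'$ maximize $\langle p,\cdot\rangle-U$, so that $p\in\partial U(x')$. Choose $j$ with $\|u_j-x'-p\|\le\rho$. Then

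$$U(\xi_j)-U(x')-\langle p,\xi_j-x'\rangle\le\langle p_j-p,\xi_j-x'\rangle\le\tfrac14\|u_j-x'-p\|^2\le\rho^2/4.$$

Hence, for every $x\in\mathcal X$,

$$V(\xi_j)+\langle p,x-\xi_j\rangle\le U(x')+\langle p,x-x'\rangle+\rho^2/4\le V(x)+\rho^2/4.$$

By the minimax theorem, $\min_\pi G_x(\pi)=\max_{\|p\|\le1}\min_j\big[V(\xi_j)+\langle p,x-\xi_j\rangle\big]$. The second inequality follows. ∎

### A.3 Proof of Lemma 4.3

We use the following consequence of Warren's theorem (Warren, 1968; Goldberg & Jerrum, 1995). Any $n$ real polynomials of degree at most $q\ge1$ in $P$ variables realize at most $(8eqn)^P$ sign vectors in $\{-,0,+\}^n$.

At most $M2^{L+1}$ nodes affect the outputs. For $l=0,\dots,L$, we construct a partition of $\mathbb R^P$ with this property: on each part, every such node of depth at most $l$ has constant sign and equals a fixed ratio of polynomials of degree at most $2^l$, with nonvanishing denominator.

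Nodes of depth 0 are polynomials of degree at most 1. Given the partition for $l-1$, each node of depth $l$ is a ratio of the required kind on each part. Indeed, sign gates are constant there, and each divisor vanishes either everywhere or nowhere on the part. Refine each part by the signs of the new numerators and denominators.

Each of the $L+1$ refinements multiplies the number of parts by at most $(8e\cdot2^L\cdot M2^{L+2})^P$. ∎

### A.4 Proof of Lemma 4.4

Draw all $v_{i,t}$ independently and uniformly. For fixed $w\in\mathbb R^D$, Hoeffding's inequality gives

$$\Pr\big[|\langle v_{i,t},w\rangle|>\delta\|w\|\big]\le2e^{-\delta^2D/2}\le2s^{-4}. \tag{3}$$

So conclusion 1 fails with probability at most $ks^{-2}\le1/4$. We show that conclusion 2 fails with probability at most $4^{-s_0}$, where $s_0=s/\Lambda^2=P\Lambda^4$. Note that $K\le k\le m$ and $\ln s\le m/8$.

**Step 1: Proximal answers have small certificates.** Let $\varphi$ be a sublist of $f_0$ or $g_0$ that contains the public pieces. Computing $\operatorname{prox}^H_\varphi(c)$ means minimizing

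$$h+\tfrac12(w-c)^\top H(w-c)$$

over $(w,h)$, subject to the inequalities of $\varphi$ and to $h$ being at least each affine piece. By (C1), this program has a unique solution.

The constraints are linear, so KKT multipliers exist. By Carathéodory's theorem for cones, they can be supported on at most $m+1$ active constraints with linearly independent gradients. At least one of these is an affine piece, since the multipliers of the affine pieces sum to 1. Call this set a *certificate*. We need two facts.

(i) Deleting pieces outside a certificate does not change the answer, because the KKT conditions remain valid.

(ii) For a fixed list, the map $(c,H)\mapsto\operatorname{prox}^H_\varphi(c)$ is computed by ordinary gates in depth $O(m^2)$.

To prove (ii), process in parallel all $2^{O(m^2)}$ sets of constraints that have independent gradients and contain an affine piece. For each set, the KKT linear system is nonsingular, since $\operatorname{diag}(H,0)$ is positive definite on the null space of those gradients. Solve it by Cramer's rule and the Leibniz formula, in depth $O(m\log m)$. Test feasibility and the signs of the multipliers, and select a successful candidate with a binary tree. The initial test $H\succ0$ uses leading principal minors.

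**Step 2: Truncated runs.** Let $i\in I\subseteq\{1,\dots,s\}$. The *$I$-run on $x_i$* evaluates the network on $x_i$ with two deletions from $\varphi_n$ at gate $n$:

- all pieces owned by members of $I\setminus\{i\}$;
- all pieces owned by $i$ of level above $n$.

Call the run *lucky* if, for some $n$, the answer of gate $n$ is not $(i,n)$-quiet, or if the output is not $(i,2K)$-quiet.

An $\{i\}$-run that is not lucky coincides with the true run. To see this, suppose that the two agree before gate $n$. The truncated function lies below $\varphi_n$, and by (C2) it equals $\varphi_n$ at the truncated answer. That answer therefore also minimizes the true proximal objective.

So if conclusion 2 fails for some $\Theta$, then more than $s/\Lambda$ indices $i$ have lucky $\{i\}$-runs for this $\Theta$.

**Step 3: Many lucky runs do not interfere.** Fix a certificate for every gate of each of these lucky runs. Join two lucky indices if either owns a piece in a certificate of the other. Each run names at most $2K(m+1)$ owners, so the average degree of this graph is at most $4K(m+1)\le\Lambda-1$. By Turán's theorem, it has an independent set $I$ of size $s_0$.

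By fact (i) and induction over the gates, the $I$-run on $x_i$ equals the $\{i\}$-run for each $i\in I$. Failure of conclusion 2 thus implies the following event:

$$\text{there are }I\text{ with }|I|=s_0\text{ and }\Theta\text{ such that the }I\text{-run on }x_i\text{ is lucky for all }i\in I. \tag{4}$$

**Step 4: Counting.** Fix $I$ and condition on the chains outside $I$. Among the remaining chains, the $I$-run on $x_i$ involves only $v_i$. For each of the $2^{kD}$ possible values $v$ of that chain, let $\chi_{i,v}(\Theta)\in\{0,1\}$ indicate that the run is lucky when $v_i=v$.

After squaring, quietness is a polynomial test. By fact (ii), each $\chi_{i,v}$ is therefore computed by ordinary gates in depth $O(\Lambda+Km^2)=O(\Lambda^{3/2})$. There are $s_02^{kD}\le2^{2m}$ such functions. By Lemma 4.3, the table $(\chi_{i,v}(\Theta))_{i,v}$ takes at most $2^{O(P\Lambda^3)}\le2^{s_0}$ values as $\Theta$ varies.

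Choose one representative $\Theta$ for each table. These representatives do not depend on the chains in $I$, and it suffices to consider them in (4).

Fix a representative. In the $I$-run on $x_i$, the answer of gate $n$ is a function of $v_{i,0},\dots,v_{i,n}$, and the output is a function of $v_{i,0},\dots,v_{i,2K}$. By (3) and a union bound, the run is lucky with probability at most $2k^2s^{-4}$. These events are independent for different $i\in I$.

There are at most $\binom{s}{s_0}\le(e\Lambda^2)^{s_0}$ choices of $I$. Hence (4) has probability at most

$$\big(e\Lambda^2\cdot2\cdot2k^2s^{-4}\big)^{s_0}\le4^{-s_0}.$$

Both conclusions therefore hold with positive probability. ∎

### A.5 Proof of Theorem 1(a)

Set

$$k=2K+2,\quad D=\lfloor d/k\rfloor,\quad\delta=\frac1{20k^{3/2}},\quad\varepsilon=\frac18\min\Big\{\frac1k,\rho^2\Big\}.$$

The hypothesis on $d$ gives $\delta^2D\ge8\ln s$. For $y\in\mathbb R^d$, define $q_{i,t}(y)=\sqrt k\,\langle v_{i,t},y_t\rangle$ and the *links*

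$$b_{i,0}=1-q_{i,0},\qquad b_{i,t}=q_{i,t-1}-q_{i,t}-\frac1{2k}\quad(1\le t<k).$$

Let $\ell_i(u)=\frac12\langle x_i,u\rangle-\frac14\|x_i\|^2$. For $j\ne i$,

$$\ell_i(x_i)-\ell_j(x_i)=\tfrac14\|x_i-x_j\|^2\ge2\varepsilon. \tag{5}$$

**The objective.** Let $f$ be the indicator function of the following constraints, with $0$ as its public affine piece.

- Public: the first $kD$ coordinates of $z$ have absolute value at most $(kD)^{-1/2}$, and the others vanish.
- Owner $i$, level $t$: $b_{i,t}(z)\le0$, for each odd $t$.

Let $\mathcal N$ be a $\frac12$-net of the unit sphere of $\mathbb R^d$ with at most $5^d$ points. Let $g(u,y)$ be the maximum of the following affine pieces.

- Public: $\ell_i(u)+4\varepsilon k(\langle\nu,y\rangle-1)$, for all $i$ and all $\nu\in\mathcal N$.
- Owner $i$, level $\max S$: $\ell_i(u)+\varepsilon\sum_{t\in S}b_{i,t}(y)$, for each set $S$ of even indices that contains $0$.

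The domain of $f$ lies in the unit ball. The even links involve disjoint blocks, so the gradient of $\sum_{t\in S}b_{i,t}$ has norm at most $k$. Every piece of $g$ therefore has gradient norm at most $\frac12$ in $u$ and at most $\frac12$ in $y$. So the problem lies in $\mathcal C_{\rm Lip}$.

**The pair is chained.** Condition (C1) is immediate, and $\ln s\le m/8$ gives the bound on the number of pieces.

For (C2), let $y$ be $(i,n)$-quiet with $\|y\|\le5$. Then $|q_{i,t}(y)|\le1/(4k)$ for $t>n$, so

$$b_{i,t}(y)\le0\qquad\text{for }t\ge n+2.$$

By parity, all links of $\varphi_n$ with index above $n$ have index at least $n+2$.

For $f$, the deleted inequalities thus hold at quiet points of the public box. Outside the box, the value is $+\infty$ with or without them.

For $g$ with $\|y\|\le5$, a deleted piece with index set $S$ is at most the retained piece with index set $S\cap[0,n]$. If $\|y\|>5$, every piece owned by $i$ is at most

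$$\ell_i(u)+\varepsilon(1+k\|y\|)\le\ell_i(u)+4\varepsilon k\big(\tfrac12\|y\|-1\big),$$

which is at most some public piece. This proves (C2). Choose the chains by Lemma 4.4.

**The optimal value.** Let $z^i$ have blocks $v_{i,t}/\sqrt k$ and all other coordinates zero. At $z^i$, all links of chain $i$ are nonpositive. For $j\ne i$ we have $|q_{j,t}(z^i)|\le\delta$, so $b_{j,0}(z^i)\le2$ and $b_{j,t}(z^i)\le0$ for $t\ge1$. Hence $f(z^i)=0$. By (5) and $\|z^i\|=1$, every piece of $g$ at $(x_i,z^i)$ is at most $\ell_i(x_i)$. Thus $V(x_i)\le\ell_i(x_i)$.

**The output.** Let $z$ be $(i,2K)$-quiet. If $f(z)=+\infty$, there is nothing to prove. Otherwise the odd links are nonpositive and $q_{i,k-1}(z)\le1/(4k)$. The links telescope:

$$\sum_{t\text{ even}}b_{i,t}(z)\ge\sum_{t=0}^{k-1}b_{i,t}(z)=1-q_{i,k-1}(z)-\frac{k-1}{2k}\ge\frac12.$$

So $\operatorname{gap}_{x_i}(z)\ge\varepsilon/2$. Since $k\le4K$, this is at least $\frac1{64}\min\{1/K,\rho^2\}$. ∎

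### A.6 Proof of Theorem 1(b)

Set

$$k=2K+1+\lceil\sqrt\kappa\rceil,\quad D=\lfloor d/k\rfloor,\quad h=\frac2{\sqrt\kappa}\le\frac12,\quad\delta=\frac h8.$$

Again $\delta^2D\ge8\ln s$. For $0\le t<k$, define

$$a_t=\frac{\rho}{\sqrt{8h}}(1-h)^t,\qquad\mu_t=\sigma\sum_{t'=t}^{k-1}a_{t'},\qquad a_t'=\begin{cases}a_t+\mu_t,&t\text{ even},\\a_t-\mu_{t+1},&t\text{ odd},\end{cases}$$

with $\mu_k=0$. Since $\sigma=h^2/4$, we have $\mu_t\le ha_t/4$ and $0\le a_t'\le2a_t$.

For $t\ge1$, put $\tau_t=a_{t-1}-a_t$ if $t$ is odd. If $t$ is even, put $\tau_t=a'_{t-1}-a'_t=a_{t-1}-a_t-2\mu_t$. In both cases,

$$\tau_t\ge ha_{t-1}/2=4\delta a_{t-1}. \tag{6}$$

**The objective.** For $t\ge1$, link $(i,t)$ is the inequality

$$\langle v_{i,t-1},w_{t-1}\rangle-\langle v_{i,t},w_t\rangle\le\tau_t,$$

with owner $i$ and level $t$. Both lists contain the public box $\|w_t\|_\infty\le2a_t/\sqrt D$, $0\le t<k$.

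The list $f_0$ also contains the odd links and the affine piece $0$. The list $g_0$ also contains the even links, the public affine piece $-1$, and for each $i$ the affine piece

$$\psi_i(u,y)=\tfrac12\langle x_i,u\rangle-\tfrac18\|x_i\|^2-\mu_0\langle v_{i,0},y_0\rangle,$$

with owner $i$ and level 0.

Inside the box, $\|w_t\|\le2a_t$. By (6), an $(i,n)$-quiet point of the box satisfies all links $(i,t)$ with $t\ge n+2$. So $(f_0,g_0)$ is a chained pair. Define

$$f=f_0+\tfrac\sigma2\|\cdot\|^2,\qquad g(e)=\min_w\ g_0(w)+\tfrac12\|w-e\|^2.$$

The Moreau envelope $g$ has a 1-Lipschitz gradient, so the problem lies in $\mathcal C_\kappa$.

Completing squares gives

$$\begin{aligned}
\operatorname{prox}^H_f(c)&=\operatorname{prox}^{H+\sigma I}_{f_0}\big((H+\sigma I)^{-1}Hc\big),\\
\operatorname{prox}^H_g(c)&=(I+H)^{-1}\big(Hc+\operatorname{prox}^{(I+H^{-1})^{-1}}_{g_0}(c)\big).
\end{aligned}$$

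The given network can thus be rewritten, independently of the chains, to use $f_0$ and $g_0$. Its depth grows by $O(Km\log m)$. This is at most $\Lambda$, because $K\log m\le d\le m$. Choose the chains by Lemma 4.4.

**The solution.** Minimizing $F_{x_i}$ amounts to minimizing

$$\tfrac\sigma2\|z\|^2+f_0(z)+g_0(u,y)+\tfrac12\|u-x_i\|^2+\tfrac12\|y-z\|^2$$

over $(z,u,y)$. We claim that a minimizer is given by $z_t=a_tv_{i,t}$, $y_t=a_t'v_{i,t}$ and $u=x_i/2$, with all unused coordinates zero.

This point satisfies both box constraints. The links of chain $i$ hold with equality. Those of the other chains hold by (6) and near-orthogonality. Since $\mu_0a_0'\le ha_0^2/2=\rho^2/16$, at this point we have $\psi_i\ge-1$ and, for $j\ne i$,

$$\psi_i-\psi_j\ge\tfrac18\|x_i-x_j\|^2-2\mu_0a_0'\ge0.$$

So $\psi_i$ is a maximal affine piece.

Give $\psi_i$ the multiplier 1, link $(i,t)$ the multiplier $\mu_t$, and all other pieces the multiplier 0. Stationarity in $u$ reads $x_i/2+u-x_i=0$. Stationarity in $z_t$ and $y_t$ reads

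$$\begin{aligned}
t\text{ even:}&\quad\sigma a_t+(a_t-a_t')+\mu_{t+1}=0,&&(a_t'-a_t)-\mu_t=0,\\
t\text{ odd:}&\quad\sigma a_t+(a_t-a_t')-\mu_t=0,&&(a_t'-a_t)+\mu_{t+1}=0.
\end{aligned}$$

These follow from the definition of $a_t'$ and from $\sigma a_t=\mu_t-\mu_{t+1}$. This proves the claim.

**The output.** If $z$ is $(i,2K)$-quiet and $t>2K$, then

$$\|z_t-a_tv_{i,t}\|^2\ge\|z_t\|^2-2\delta a_t\|z_t\|+a_t^2\ge(1-\delta^2)a_t^2\ge a_{k-1}^2/2.$$

There are $\lceil\sqrt\kappa\rceil$ such blocks. Strong convexity and $1-h\ge e^{-2h}$ give

$$\operatorname{gap}_{x_i}(z)\ge\frac{\sigma\sqrt\kappa}4a_{k-1}^2=\frac{\rho^2}{64}(1-h)^{2(k-1)}\ge\frac{\rho^2}{64}\,e^{-10-16K/\sqrt\kappa}.\qquad∎$$

### A.7 Proof of Theorem 2

**Lower bound.** By comparing volumes, $\mathcal X$ contains $s$ points at pairwise distances at least $s^{-1/r}$. Since $\Lambda\le2^r$, we have $s^{-1/r}\ge P^{-1/r}/64$. Apply Theorem 1(a).

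**Upper bound by iterating.** Use Lemma 4.1 with $T=K$, $\beta=1$, $z_0=0$ and $\lambda_0=0$. Take $z$ optimal and $-\lambda\in\partial g(x-A\bar z)$. Both have norm at most 1. Also $\mathcal L(\bar z,\lambda)=F_x(\bar z)$ and $\mathcal L(z,\bar\lambda)\le V(x)$. Hence $\operatorname{gap}_x(\bar z)\le1/K$.

**Upper bound by memorizing.** Let $N=\lfloor P/(2m)\rfloor$ and $\rho=6N^{-1/r}$. Since $N\ge P/(4m)$ and $4m\le2^r$, we have $\rho\le12P^{-1/r}$. The set $2\mathcal X$ is covered by $N$ balls of radius $\rho$: one suffices if $\rho\ge2$, and otherwise $(1+4/\rho)^r\le N$.

Store the triples $(\xi_j,V(\xi_j),z^j)$ of Lemma 4.2 in $\Theta$. It remains to minimize $G_x$ approximately with ordinary gates.

By Carathéodory's theorem, $G_x$ has a minimizer with at most $r+2$ nonzero entries. Let $Q=\lceil4(r+2)/\rho^2\rceil$. Round this minimizer to a probability vector with entries in $\mathbb Z/Q$, without enlarging its support. Since $|V(\xi_j)-V(0)|\le1$ and $\|\xi_j\|\le1$, this changes $G_x$ by at most $2(r+2)/Q$.

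The network examines in parallel all such sparse rounded vectors $\pi$ and all $t\in[0,2]\cap(\mathbb Z/Q)$. Among the pairs with $t^2\ge\|x-\sum_j\pi_j\xi_j\|^2$, it selects one that minimizes $t+\sum_j\pi_jV(\xi_j)$. It then outputs $\sum_j\pi_jz^j$.

The gap is at most $\rho^2/4+3(r+2)/Q\le\rho^2$. Selection by a binary tree has depth $O(r\log(Pm))=O(m^2)$, which is at most $\Lambda$. ∎

### A.8 Proof of Theorem 3

The lower bound follows from Theorem 1(b), with the same points as in A.7.

For the upper bound, let $z^*$ minimize $F_x$. Put $\lambda(z)=-\nabla g(x-Az)$ and $\lambda^*=\lambda(z^*)$. Strong convexity of $f$ and smoothness of $g$ give

$$\operatorname{gap}_x(z)\ge\tfrac\sigma2\|z-z^*\|^2+\tfrac12\|\lambda(z)-\lambda^*\|^2. \tag{7}$$

Define $\Psi(z,\lambda)=\operatorname{gap}_x(z)+\frac12\|\lambda-\lambda^*\|^2$. The function $\mathcal L(z^*,\cdot)$ is 1-strongly concave, with maximum $V(x)$ at $\lambda^*$. Hence

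$$\Psi(\bar z,\bar\lambda)\le\mathcal L(\bar z,\lambda(\bar z))-\mathcal L(z^*,\bar\lambda).$$

Apply Lemma 4.1 with $\beta=\sqrt\sigma$. Use (7) and $\|\lambda(\bar z)-\lambda_0\|^2\le2\|\lambda(\bar z)-\lambda^*\|^2+2\|\lambda_0-\lambda^*\|^2$ to obtain

$$\Psi(\bar z,\bar\lambda)\le\frac{2\sqrt\kappa}{T}\big(\Psi(z_0,\lambda_0)+\Psi(\bar z,\bar\lambda)\big).$$

So restarting from the averages every $T=\lceil6\sqrt\kappa\rceil$ steps halves $\Psi$ each time.

Take the cover from A.7, and store the optimal pair $(z',\lambda')$ of each center $x'$. For any $x,x'\in\mathbb R^m$, weak duality and smoothness give

$$V(x')-\langle\lambda',x-x'\rangle\le V(x)\le F_x(z')\le V(x')-\langle\lambda',x-x'\rangle+\tfrac12\|x-x'\|^2.$$

Thus $\operatorname{gap}_x(z')\le\frac12\|x-x'\|^2$. The same inequalities show that $V$ is convex and has a 1-Lipschitz gradient, with $\nabla V(x')=-\lambda'$. Hence $\|\lambda'-\lambda^*\|\le\|x-x'\|$.

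Starting from the nearest center therefore gives $\Psi\le\rho^2\le144P^{-2/r}$. After $K$ layers, the most recent restart point has gap at most

$$144P^{-2/r}\,2^{-\lfloor K/T\rfloor}\le288P^{-2/r}e^{-K/(10\sqrt\kappa)}.$$

The depth is $O(\log P+K\log m)$, which is at most $\Lambda$. ∎

### A.9 Proof of Corollary 1

Take $d=\lceil C'K^4\log K\rceil$, $m=2d$, $P=10Km^2$ and $\Lambda=\lceil Cm^2\rceil$. Then D-LADMM, including its learned initialization and output weights, is a $(K,P,\Lambda)$-network. For a large absolute constant $C'$, the dimension hypothesis of Theorem 1(a) holds.

Since $s=K^{O(1)}$, there is an absolute constant $r\le d$ with $s\le K^{r/2}$. The ball $\mathcal X$ then contains $s$ points at pairwise distances at least $K^{-1/2}$. Theorem 1(a) gives gap at least $1/(64K)$ outside a fraction $1/\Lambda\le1\%$ of them. The bound for averaged LADMM was proved in A.7. ∎
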